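\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_{\star}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\oP}{o_{\P}}
\newcommand{\toprob}{\xrightarrow{\P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{Sensitivity of High-Dimensional PCA to Adaptive Resampling}
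\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal component of an $n\times p$ random data matrix with $p\asymp n$ decorrelates once about $n^{5/3}$ randomly placed entries are resampled. We ask what happens if an adversary who has seen the data chooses the positions, while the new values remain independent draws. We show that the threshold is then
$k_*=\sqrt{2np(\sigma_1-\sigma_2)}/b$, including the constant. Here $\sigma_1-\sigma_2$ is the top singular value gap and $b$ is an explicit quantile determined by the entry distribution. Thus $k_*$ has order $n^{2/3}/\log n$ for Gaussian data and $n^{2/3}/\sqrt{\log n}$ for Bernoulli data. With $sk_*$ entries, the least achievable squared overlap with the original component tends to $(1+\sqrt{1-s^4})/2$ if $s<1$, and to $0$ if $s>1$. An optimal attack touches a single sample. We also compute the cost of steering the output to any given combination of the leading components, and the threshold exponent when the number of changes in each row and column is limited.
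\end{abstract}

\tableofcontents

\section{Introduction}

One way to judge the reliability of a statistical procedure is to ask how much of its input must be redrawn before its output changes. When the redrawn coordinates are chosen at random, this is the noise sensitivity of Benjamini, Kalai and Schramm \cite{BKS99}. Following work of Chatterjee \cite{Cha14}, Bordenave, Lugosi and Zhivotovskiy \cite{BLZ20} showed that the top eigenvector of a Wigner matrix decorrelates after about $n^{5/3}$ entries are resampled. Sparse matrices were treated in \cite{BL22}, and Wang \cite{Wan22} established the threshold $n^{5/3}$ for principal component analysis (PCA). Recently, Zhu and Kunisky \cite{ZK26} extended the sensitivity statement for Wigner matrices to all eigenvectors and to block resampling, and asked whether it holds for every deterministic set of positions.

In all of these works the positions are independent of the matrix. However, Wang proposes to read resampling as an adversarial corruption of a database, and relates stability under $k$ changes to differential privacy. Both readings call for positions that depend on the data. For example, an analyst who may not invent numbers might still decide which measurements to repeat. \emph{How many entries must such an analyst resample to change the principal component, and what can it be changed into?}

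We have not found this question in the literature, and we answer it here. Choosing the positions saves a factor of more than $n$. The threshold is sharp to leading order, it depends on the tails of the entries, and the worst-case overlap jumps as the threshold is crossed.

The question resembles the resilience problems studied for random graphs \cite{SV08} and for the rank of random matrices \cite{FLM21}. It differs from robust PCA under adversarial perturbations (e.g.\ \cite{ACV20}), where the aim is to estimate a planted signal. Classical perturbation bounds \cite{DK70} do not apply directly, because the change of a single entry has norm of order $n^{-1/2}$, far above the spectral gap $n^{-2/3}$.

\subsection{Model and main results}

Let $\X=n^{-1/2}(x_{i\alpha})$ be an $n\times p$ matrix, where $p\le n$ and $\xi:=p/n$ converges to a limit in $(0,1]$. The $x_{i\alpha}$ are independent copies of a fixed real random variable $x$ such that, for some $c_0>0$,
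\begin{equation}\label{eq:A1}
\EE x=0,\qquad \EE x^2=1,\qquad \P(|x|>t)\le c_0^{-1}\exp(-t^{c_0})\quad(t>1).
\end{equation}
Let $g$ be a standard Gaussian variable independent of $x$. We assume that the tail of $xg$ is regular in the sense that
\begin{equation}\label{eq:A2}
\liminf_{t\to\infty}\frac{\log\P(xg>(1+\eps)t)}{\log\P(xg>t)}>1\qquad\text{for every }\eps>0,
\end{equation}
and we define $b=b_n$ by
\[
\P(xg>b)=n^{-1/3}.
\]
For any bounded $x$ we have $-\log\P(xg>t)\sim t^2/(2\|x\|_\infty^2)$, so \eqref{eq:A2} holds and $b\sim\|x\|_\infty\sqrt{(2/3)\log n}$. For Gaussian $x$ we have $-\log\P(xg>t)\sim t$, so \eqref{eq:A2} holds and $b\sim\frac13\log n$.

Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $\X$, and $\u_a\in\R^n$, $\v_a\in\R^p$ for unit singular vectors with $\X\v_a=\sigma_a\u_a$. The principal component is $\v_1$.

Let $\X'$ be an independent copy of $\X$. A \emph{selection rule} is a random set $S\subset[n]\times[p]$ such that the pair $(\X,S)$ is independent of $\X'$. The matrix $\X^S$ agrees with $\X'$ on $S$ and with $\X$ elsewhere. Its top singular value and vectors are $\sigma^S,\u^S,\v^S$. The critical number of entries is
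\begin{equation}\label{eq:kstar}
k_*:=\frac{\sqrt{2np\,(\sigma_1-\sigma_2)}}{b}.
\end{equation}
By edge universality (Lemma \ref{lem:RMT}), if $\mathfrak a_1>\mathfrak a_2>\cdots$ is the Airy$_1$ point process, then
\[
\frac{b\,k_*}{\xi^{1/2}(1+\xi^{-1/2})^{1/6}\,n^{2/3}}\ \xrightarrow{d}\ \sqrt{\mathfrak a_1-\mathfrak a_2}.
\]

\begin{theorem}[Sensitivity above the threshold]\label{thm:1}
Fix $\eps>0$. Let $S$ consist of the $\lfloor(1+\eps)k_*\rfloor$ positions $(1,\alpha)$ in the first row at which $x_{1\alpha}\v_2(\alpha)$ is smallest. Then
\[
|\ip{\v_2}{\v^S}|\toprob1,\qquad\text{and hence}\qquad \ip{\v_1}{\v^S}\toprob0.
\]
\end{theorem}

\begin{theorem}[Stability below the threshold]\label{thm:2}
Fix $s\in(0,1)$. Every selection rule with $|S|\le sk_*$ satisfies
\[
\ip{\v_1}{\v^S}^2\ \ge\ \frac{1+\sqrt{1-s^4}}{2}-\oP(1).
\]
Some rule with $|S|\le sk_*$, using only the first row, attains this bound up to $\oP(1)$.
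\end{theorem}

So the worst-case squared overlap decreases continuously from $1$ to $1/2$, and then drops to $0$ at $k_*$. The adversary can also choose the new output, at a cost that we determine exactly.

\begin{theorem}[Cost of a prescribed component]\label{thm:3}
Fix $L\ge2$, $\eps\in(0,1)$ and a unit vector $c\in\R^L$ with $|c_1|<1$. Let $\y=\sum_{a\le L}c_a\v_a$. Let $d$ and $\varsigma^2$ be the mean and variance of $\sigma_1-\sigma_a$ under the weights $c_a^2$, and put
\[
\Theta:=\min_{t\ge d}\Big(t+\frac{\varsigma^2}{t}\Big)=
\begin{cases}2\varsigma,&\varsigma\ge d,\\ d+\varsigma^2/d,&\varsigma<d,\end{cases}
\qquad k(\y):=\frac{\sqrt{2np\,\Theta}}{b}.
\]
\begin{enumerate}[(i)]
\item Some rule with $|S|\le(1+\eps)k(\y)$, using only the first row, gives $|\ip{\y}{\v^S}|\toprob1$.
\item Every rule with $|\ip{\y}{\v^S}|\toprob1$ satisfies $\P(|S|\le(1-\eps)k(\y))\to0$.
\end{enumerate}
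\end{theorem}

Since these attacks concentrate on one sample, a natural defence is to cap the number of changes in each row and column. This raises the exponent, but never beyond $5/6$.

\begin{theorem}[Limited changes per row and column]\label{thm:4}
Fix $\beta\in[0,1]$ and $\eps>0$. Consider rules that select at most $n^\beta$ positions in each row and each column, and let
\[
\gamma_*(\beta):=\begin{cases}5/6,&0\le\beta\le1/2,\\ 4/3-\beta,&1/2\le\beta\le2/3,\\ 2/3,&2/3\le\beta\le1.\end{cases}
\]
\begin{enumerate}[(i)]
\item Some such rule with $|S|\le n^{\gamma_*(\beta)+\eps}$ gives $|\ip{\v_2}{\v^S}|\toprob1$.
\item Every such rule with $|S|\le n^{\gamma_*(\beta)-\eps}$ gives $|\ip{\v_1}{\v^S}|\toprob1$.
\end{enumerate}
\end{theorem}

All four theorems also hold, with the same rules, for the overlaps of the left singular vectors.

\subsection{High-Level Proof Scheme}

The arguments of \cite{BLZ20,Wan22} use the fact that the resampled matrix has the same law as $\X$, so that local laws apply to it. This fails when $S$ depends on $\X$. We instead prove a deterministic perturbation lemma, valid for all sufficiently sparse perturbations at once, from the local law for $\X$ at a single spectral parameter. It replaces $\X^S$ by an effective matrix on a small space of edge singular vectors. The algebra is the usual Schur complement reduction. A norm mixing $\ell^1$ and $\ell^2$ makes the error terms small.

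The second ingredient is a Gaussian tail bound for the coordinates of all unit vectors in this space, jointly with the entries of any one row. It produces the quantile $b$. The remaining step is an optimization over positive semidefinite matrices.

\section{Sensitivity above the Threshold}

We begin with a heuristic account of the exponents. Put $\Delta=\X^S-\X$ and $k=|S|$. To first order, $\sigma_a$ moves by $\ip{\u_a}{\Delta\v_a}$, which is a sum of $k$ terms of size $n^{-3/2}$. For random positions the signs are random, and the sum reaches the gap $n^{-2/3}$ at $k=n^{5/3}$. An adversary can align the signs, which suggests $k=n^{5/6}$.

The second-order term $\frac12\|\Delta\v_a\|^2$ can do better. Resampling removes the old value $x_{1\alpha}$ and adds a centred one, and the new values largely cancel. The numbers $-x_{1\alpha}\sqrt p\,\v_2(\alpha)$ resemble $p$ copies of $xg$, so the largest $k\approx n^{2/3}$ of them have average close to $b$. Selecting these positions gives $(\Delta\v_2)(1)\approx kb/\sqrt{np}$. This raises $\sigma_2$ by $k^2b^2/(2np)$, which equals $\sigma_1-\sigma_2$ at $k=k_*$.

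\subsection{Reduction to an Effective Matrix}

Let $K$ be the number of singular values in a window slightly wider than $n^{-2/3}$ at the edge. For $c\in\R^K$ put $\f=\sum c_a\u_a$ and $\y=\sum c_a\v_a$. Define symmetric $K\times K$ matrices $M_1,M_2$ by
\begin{equation}\label{eq:M}
\ip{c}{M_1c}=\ip{\f}{\Delta\y},\qquad
\ip{c}{M_2c}=\frac12\|\Delta\y\|^2+\frac1{2\sqrt\xi}\|\Delta^\top\f\|^2,
\end{equation}
and let $\Sigma=\diag(\sigma_1,\dots,\sigma_K)$. Lemma \ref{lem:eff} shows that the coordinates of $\v^S$ form an approximate top eigenvector of $\Sigma+M_1+M_2$. Lemma \ref{lem:row} shows that $k$ entries of one row can produce $M_2\approx\frac{k^2b^2}{2np}ee^\top$ for any unit vector $e\in\R^L$.

\section{Stability below the Threshold}

\subsection{Gaussian Tails on the Edge Space}

To bound $M_2$ for every rule, we must control the large values of $x_{i\alpha}\sqrt p\,\y(\alpha)$. Sharp results on large eigenvector coordinates of Wigner matrices appear in \cite{BLo22,BBS26,Osm26}. We need a different kind of estimate, one that is uniform over a subspace of growing dimension and includes the weights $x_{i\alpha}$. We show that on any small set of columns, $\sqrt p\,\y(\alpha)$ is close to the inner product of column $\alpha$ with a vector from a low-dimensional space that is independent of those columns. We then count subsets, as Schmidt, Siegel and Srinivasan \cite{SSS95} did for variables with limited independence. See Lemmas \ref{lem:cavity} and \ref{lem:count}.

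\subsection{Size of the Effective Perturbation}

Let $k_i$ and $k_\alpha$ count the positions of $S$ in row $i$ and column $\alpha$. Two distinct positions cannot share both a row and a column, so
\begin{equation}\label{eq:D}
D:=\sum_ik_i^2+\sum_\alpha k_\alpha^2\le k^2+k.
\end{equation}
For $k$ of the order of $k_*$, the tail bound and \eqref{eq:D} give $0\le M_2\le(1+o(1))k^2b^2/(2np)$, while $M_1$ is negligible (Lemma \ref{lem:upper}). Hence no arrangement of positions beats a single row. The curve in Theorem \ref{thm:2} is the equality case of the Davis--Kahan $\sin2\theta$ bound \cite{DK70} for the effective matrix.

\section{Discussions and Applications}

\subsection{Overwriting and Differential Privacy}

Privacy mechanisms that adapt to the data use the worst change caused by $k$ arbitrary modifications; see \cite{DL09}, and \cite{GG18} for PCA. Our method determines this quantity for entrywise modifications of bounded random data.

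\begin{corollary}\label{cor}
Let $x$ be bounded, with essential infimum $x_-$ and essential supremum $x_+$. Suppose the adversary also chooses the new values, in $n^{-1/2}[x_-,x_+]$. Then Theorems \ref{thm:1}--\ref{thm:3} hold with $b=(x_+-x_-)\sqrt{(2/3)\log n}$. In Theorem \ref{thm:1}, one writes $x_+/\sqrt n$ at the positions where $(x_+-x_{1\alpha})\v_2(\alpha)$ is largest.
\end{corollary}

For example, let $\sqrt n\,\X$ be a uniformly random sign matrix and fix $\vartheta\in(0,\pi/2)$. Its Hamming distance to the sign matrices whose principal axis makes an angle of at least $\vartheta$ with that of $\X$ is
\[
(1+\oP(1))\sqrt{\frac{3np\,(\sigma_1-\sigma_2)}{4\log n}\,\sin\big(2\min(\vartheta,\pi/4)\big)}.
\]

\subsection{Influence Diagnostics}

Worst-case sensitivity is often estimated by adding up first-order influences, as in \cite{BGM20} for the removal of observations. In our setting such a calculation gives the wrong exponent. By \eqref{eq:crude}, the linearized effect of any $n^{5/6-\eps}$ entries on the leading singular values is negligible compared with their gaps. Yet fewer than $n^{2/3}$ entries suffice to make $\v_2$ the principal component.

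\subsection{Scope}

Unlike \cite{Wan22}, we assume identically distributed entries and the regularity condition \eqref{eq:A2}, so that a single quantile describes the threshold. Theorem \ref{thm:4} identifies exponents only. We do not treat general population covariances.

\appendix

\section{Notations and Organization}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lesssim$ for an inequality up to a constant. An event has \emph{overwhelming probability} if it fails with probability smaller than every power of $n$. We write $Z\asymp_\P n^{-2/3}$ if $n^{2/3}Z$ and its inverse are tight. Singular vectors and tie-breaks are chosen measurably.

Fix $L\ge2$ and a small $\tau\in(0,1/100)$. The notation $Y=\tO(Z)$ means $|Y|\lesssim n^{C\tau}Z$ with an absolute constant $C$. We take $\tau$ so small that each of the finitely many exponents $C\tau$ below is less than $1/100$. Put
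\[
\delta=\tau/100,\qquad\kappa=n^{-2/3+\tau},\qquad\Psi=n^{-1/3-\tau/5},\qquad\sigma_+=1+\sqrt\xi,
\]
\[
W=\begin{pmatrix}0&\X\\ \X^\top&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}I_n&0\\0&\xi^{-1/2}I_p\end{pmatrix},\qquad
\w_a=\frac1{\sqrt2}\begin{pmatrix}\u_a\\ \v_a\end{pmatrix}.
\]
We call $W$ the symmetrization of $\X$, and we identify the coordinates of $\R^{n+p}$ with the rows and columns of $\X$. For $\nu\in\{1,4\}$, let $P_\nu$ be the spectral projection of $W$ onto $[\sigma_+-\nu\kappa,\infty)$. Let $P=P_1$, let $K$ be its rank, and let $\mathcal U$ and $\mathcal V$ be the spans of $(\u_a)_{a\le K}$ and $(\v_a)_{a\le K}$. The unnormalized column $\alpha$ is $\x_\alpha=(x_{i\alpha})_{i\le n}$.

A \emph{weight} is a measurable function $\omega$ such that $|\omega(t)|\lesssim1+|t|$, $\P(\omega(x)\ne0)>0$, and \eqref{eq:A2} holds with $\omega(x)$ in place of $x$. For $\gamma\in(1/2,2/3]$ define $b(\gamma)$ by $\P(\omega(x)g>b(\gamma))=n^{\gamma-1}$. Then $b(\gamma)\to\infty$. Unless stated otherwise $\omega(t)=-t$, so that $b(2/3)=b$. We fix a power $\ell\ge\log n$ of $\log n$ such that $b(\gamma)\le\ell$ and, with overwhelming probability, all of $|x_{i\alpha}|$, $|x'_{i\alpha}|$ and $|\omega(x_{i\alpha})|$ are at most $\ell$.

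\paragraph{Organization}
Appendix \ref{sec:prelim} proves the perturbation lemma and the tail estimates. Appendix \ref{sec:sens} constructs the attacks, and Appendix \ref{sec:stab} shows that they are optimal.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from random matrix theory}

We use the following known results. For the local law and rigidity see \cite{PY14,KY17,DY18}. For edge universality see the same papers together with \cite{Sos02}. The local law is usually stated for a linearization with diagonal blocks $-I_n$ and $-\zeta^2I_p$, which differs from $W-\zeta$ by a diagonal rescaling.

\begin{lemma}\label{lem:RMT}
Assume \eqref{eq:A1}, and let $\zeta=\sigma_++\mathrm i\kappa$ and $G=(W-\zeta)^{-1}$.
\begin{enumerate}[(i)]
\item There is a deterministic diagonal matrix $\Pi$ with $\|\Pi+\Gamma\|\lesssim\sqrt\kappa$ such that, for every $\eps>0$, with overwhelming probability $\max_{j,j'}|(G-\Pi)_{jj'}|\le n^{\eps-1/2}\kappa^{-1/4}$.
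\item For fixed $a$ and $\eps>0$, with overwhelming probability $|\sigma_a-\sigma_+|\le n^{-2/3+\eps}$.
\item The variables $2(1+\xi^{-1/2})^{-1/3}n^{2/3}(\sigma_a-\sigma_+)$, $a\le L+1$, converge jointly in law to $(\mathfrak a_a)_{a\le L+1}$. In particular, $\sigma_a-\sigma_{a+1}\asymp_\P n^{-2/3}$ for $a\le L$.
\end{enumerate}
\end{lemma}

In (i), $\Pi=\diag(m_1I_n,m_2I_p)$, where $-1/m_1=\zeta+\xi m_2$ and $-1/m_2=\zeta+m_1$. At $\sigma_+$ the solution is $(m_1,m_2)=(-1,-\xi^{-1/2})$, and it has a square root singularity there.

Let $\Omega$ be the event that $\max|(G-\Pi)_{jj'}|\le\Psi$, that $|\sigma_a-\sigma_+|\le\kappa/8$ for $a\le L+1$, and that all $|x_{i\alpha}|$ and $|\omega(x_{i\alpha})|$ are at most $\ell$. It has overwhelming probability. For real $z$ with $|z-\sigma_+|\le\nu\kappa/2$, let $G_\nu(z)$ be the inverse of $W-z$ on $\ran(I-P_\nu)$, extended by zero on $\ran P_\nu$. Put
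\[
F_\nu(z)=G_\nu(z)+\Gamma,\qquad \nn{\s}^2=\sqrt\kappa\,\|\s\|^2+\Psi\|\s\|_1^2 .
\]

\begin{lemma}\label{lem:res}
On $\Omega$, for all such $z$ and all $\s,\s'\in\R^{n+p}$,
\begin{equation}\label{eq:res}
|\ip{\s}{F_\nu(z)\s'}|\lesssim\nn{\s}\nn{\s'},\qquad
\|G_\nu(z)\s\|\lesssim\kappa^{-1/2}\nn{\s},\qquad
\|P_\nu\s\|\lesssim\kappa^{1/2}\nn{\s}.
\end{equation}
Moreover, the entries of $F_\nu(z)$ are $O(\sqrt\kappa)$, the rank of $P_\nu$ is $O(n^{3\tau/2})$, and
\begin{equation}\label{eq:deloc}
\|\varphi\|_\infty\lesssim n^{-1/2+3\tau/4}\|\varphi\|\qquad\text{for all }\varphi\in\ran P_\nu.
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$ we have $|\ip{\s}{(G+\Gamma)\s'}|\lesssim\nn{\s}\nn{\s'}$. Let $\chi(t)=\kappa/|t-\zeta|^2$. Then $\chi(W)=\operatorname{Im}G$, so $\ip{\s}{\chi(W)\s}\lesssim\nn{\s}^2$. For $t\le\sigma_++\kappa$,
\[
\Big|\frac{\mathbf 1_{t<\sigma_+-\nu\kappa}}{t-z}-\frac1{t-\zeta}\Big|\lesssim\chi(t),\qquad
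\frac{\mathbf 1_{t<\sigma_+-\nu\kappa}}{(t-z)^2}\lesssim\frac{\chi(t)}\kappa,\qquad
\mathbf 1_{t\ge\sigma_+-\nu\kappa}\lesssim\kappa\chi(t).
\]
Indeed, $|t-z|\asymp|t-\zeta|$ below the cutoff, and $|t-\zeta|\asymp\kappa$ above it. The spectral theorem and the Cauchy--Schwarz inequality now give \eqref{eq:res}. Since $\nn{\s}\lesssim\kappa^{1/4}\|\s\|_1$, applying \eqref{eq:res} to coordinate vectors bounds the entries of $F_\nu$ and gives $(P_\nu)_{jj}\lesssim\kappa^{3/2}=n^{-1+3\tau/2}$. The last two claims follow.
\end{proof}

\subsection{The effective matrix}

Let $\Delta$ be any $n\times p$ matrix supported on a set $S$ of size $k$, with entries bounded by $2\ell n^{-1/2}$. Let $E$ be its symmetrization, and define $M_1,M_2,D$ by \eqref{eq:M} and \eqref{eq:D}. In the basis $(\w_a)_{a\le K}$ we have $M_1=PEP$ and $M_2=PE\Gamma EP$. On $\Omega$, the bound \eqref{eq:deloc} gives, for unit $\varphi\in\ran P$,
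\begin{equation}\label{eq:crude}
\|M_1\|=\tO(kn^{-3/2}),\qquad\|M_2\|=\tO(Dn^{-2}),\qquad\|E\varphi\|_1=\tO(k/n).
\end{equation}

\begin{lemma}\label{lem:eff}
On $\Omega$, suppose that $k\le n^{5/6+\delta/2}$, $D\le n^{4/3+\delta/2}$, and
\[
\|M_1\|,\|M_2\|\le n^{-2/3+\delta},\qquad\|E\varphi\|_1\le n^{-1/6+\delta}\ \text{ for all unit }\varphi\in\ran P.
\]
Let $B=\Sigma+M_1+M_2$, and let $(\sigma^S,\u^S,\v^S)$ be a top singular triple of $\X+\Delta$. Then, for large $n$, $|\sigma^S-\lambda_{\max}(B)|\lesssim n^{-2/3-\delta}$, and there is a unit vector $c^S\in\R^K$ with
\[
\|(B-\sigma^S)c^S\|\lesssim n^{-2/3-\delta},\qquad
\Big\|\u^S-\sum_ac^S_a\u_a\Big\|+\Big\|\v^S-\sum_ac^S_a\v_a\Big\|\lesssim n^{-\delta}.
\]
\end{lemma}

\begin{proof}
Put $\eta=n^{-9\delta}$ and $\lambda=n^{-1/3+\delta/2}$, so that $\eta^2\lambda^2\le n^{-2/3-\delta}$. We call $|z-\sigma_+|\le\kappa/2$ the window, and write $F=F_1(z)$ for $z$ in the window.

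\emph{Step 1: norm estimates.}
Let $\rho(j)=\sum_{j'}|E_{jj'}|$. The hypotheses give $\|\rho\|_1\le n^{1/3+\delta}$, $\|\rho\|^2\le n^{1/3+\delta}$ and $\|E\|\le2\ell\sqrt{k/n}\le\eta^2$. Since $\|E\s\|_1\le\|\rho\|\|\s\|$ and $\Psi=n^{-1/3-20\delta}$,
\begin{equation}\label{eq:E1}
\nn{E\s}\lesssim\eta\|\s\|,\qquad\|EF\s\|\lesssim\eta\nn{\s}.
\end{equation}
Here the second bound follows from the first by duality and \eqref{eq:res}. If $\|\s'\|_\infty\le1$, then $\nn{E\s'}^2\le\nn{\rho}^2\lesssim\eta^2n^{1/3}$. By duality again, $\|EF\s\|_1^2\lesssim\eta^2n^{1/3}\nn{\s}^2$. Hence
\begin{equation}\label{eq:E2}
\nn{EF\s}\lesssim\eta\nn{\s}.
\end{equation}
Since $\Gamma\ge I$, the hypotheses also give
\begin{equation}\label{eq:E3}
\|E\varphi\|\le\lambda,\qquad\nn{E\varphi}\lesssim\eta\lambda\qquad(\varphi\in\ran P,\ \|\varphi\|\le1).
\end{equation}

\emph{Step 2: eigenvectors in the window.}
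Suppose $(W+E)\w=z\w$, with $\|\w\|=1$ and $z$ in the window. Put $\varphi=P\w$ and $\h=E\w$. Applying $G_1(z)$ to the eigenvalue equation gives
\[
\w=\varphi-G_1(z)\h=\varphi+\Gamma\h-F\h,\qquad\text{so}\qquad\h=E\varphi+E\Gamma\h-EF\h.
\]
By \eqref{eq:E1}--\eqref{eq:E3}, $\nn{\h}\lesssim\eta(\lambda+\|\h\|+\nn{\h})$, and the last term can be absorbed. It follows that $\|\h-E\varphi\|\lesssim\eta^2(\lambda+\|\h\|)$. Therefore $\|\h\|\lesssim\lambda$, and
\[
\nn{\h}\lesssim\eta\lambda,\qquad\|\h-E\varphi\|\lesssim\eta^2\lambda,\qquad\|\w-\varphi\|\lesssim\kappa^{-1/2}\eta\lambda\le\eta.
\]
For every unit $\psi\in\ran P$,
\[
\ip{\psi}{(z-W)\varphi}=\ip{E\psi}{\w}=\ip{E\psi}{\varphi+\Gamma\h-F\h}
=\ip{\psi}{(E+E\Gamma E)\varphi}+O(\eta^2\lambda^2).
\]
Thus $\|(B-z)\varphi\|\lesssim\eta^2\lambda^2$. In particular, $z\le\lambda_{\max}(B)+O(\eta^2\lambda^2)\le\sigma_++\kappa/4$.

\emph{Step 3: the top eigenvalue lies in the window.}
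Step 2 applies to $tE$ for every $t\in[0,1]$. So the continuous function $\lambda_{\max}(W+tE)$ never equals $\sigma_++\kappa/2$, and hence $\sigma^S<\sigma_++\kappa/2$.

For the lower bound, take $z=\lambda_{\max}(B)$, which is within $\kappa/4$ of $\sigma_+$. Let $\varphi\in\ran P$ be a corresponding unit eigenvector, and put $\s=-G_1(z)E\varphi=\Gamma E\varphi-FE\varphi$. Then $P\s=0$ and $(W-z)\s=-(I-P)E\varphi$. Therefore
\[
\ip{\varphi+\s}{(W+E-z)(\varphi+\s)}=\ip{\varphi}{(B-z)\varphi}-\ip{E\varphi}{FE\varphi}+\ip{\s}{E\s}.
\]
The first term is zero and the second is $O(\eta^2\lambda^2)$. The third equals
\[
\ip{\Gamma E\varphi}{E\Gamma E\varphi}-2\ip{E\Gamma E\varphi}{FE\varphi}+\ip{EFE\varphi}{FE\varphi},
\]
which is $O(\eta^2\lambda^2)$ by \eqref{eq:res} and Step 1. As $\|\varphi+\s\|\ge1$, we get $\sigma^S\ge z-O(\eta^2\lambda^2)$.

Now apply Step 2 to $\w=(\u^S,\v^S)/\sqrt2$, and let $c^S$ be the coordinate vector of $P\w/\|P\w\|$.
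\end{proof}

For a selection rule, write $\X^S-\X=\Delta^\circ+\Delta'$, where $\Delta^\circ$ and $\Delta'$ are the restrictions of $-\X$ and $\X'$ to $S$. Let $M_2^\circ$ be defined by \eqref{eq:M} with $\Delta^\circ$, and let $E'$ be the symmetrization of $\Delta'$. Given $(\X,S)$, the entries of $\Delta'$ are independent and centred. So on $\Omega$,
\[
\EE\big[\|E'P\|_{\mathrm F}^2\mid\X,S\big]\le\frac{2k}n\max_jP_{jj}=\tO(kn^{-2}).
\]
By Markov's inequality, the fresh values can be ignored in $M_2$:
\begin{equation}\label{eq:fresh}
\|M_2-M_2^\circ\|=\oP(n^{-2/3})\qquad\text{if }k\le n^{5/6+\delta}\text{ and }\|M_2^\circ\|\le n^{-2/3+\delta}.
\end{equation}

\subsection{Tails of edge singular vectors}

\begin{lemma}\label{lem:MD}
Let $\omega$ be a weight, let $t>0$, and suppose $q:=\P(\omega(x)g>t)\ge n^{-2/3}$. Let $\f$ be a deterministic unit vector with $\|\f\|_\infty\le n^{-1/3}$, and let $|\epsilon|\le n^{-1/4}$. Then, uniformly in $t,\f,\epsilon,i$,
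\[
\P\big(\omega(x_{i\alpha})\ip{\x_\alpha}{\f}+\epsilon|\omega(x_{i\alpha})|>t\big)=(1+o(1))q.
\]
\end{lemma}

\begin{proof}
We use the Cram\'er--Feller theorem \cite{Fel43}. If $Z$ is a sum of independent centred variables bounded by $\varrho$, with total variance $1$, then $\P(Z>s)=(1+o(1))\P(g>s)$ uniformly as $\varrho(1+|s|)^3\to0$.

Condition all entries of $\x_\alpha$ to lie in $[-\ell,\ell]$. This preserves independence, and changes probabilities, means and variances by $O(n^{-10})$. Next condition on $x_{i\alpha}$. If $\omega(x_{i\alpha})=0$, the event is empty. Otherwise it reads
\[
\pm\sum_{j\ne i}x_{j\alpha}\f(j)>s+O(n^{-1/4}),\qquad s=t/|\omega(x_{i\alpha})|.
\]
The sum has variance $1+O(n^{-2/3})$ and summands of size $O(\ell n^{-1/3})$. For $s\le\log n$, the probability is therefore $(1+o(1))\P(g>s)$. For larger $s$, both probabilities are $O(n^{-10})$ by monotonicity. Averaging over $x_{i\alpha}$ proves the claim.
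\end{proof}

For a set $J$ of columns, let $\X^{(J)}$ be $\X$ with these columns set to zero. Define $W^{(J)},\sigma_a^{(J)},\u_a^{(J)},\w_a^{(J)}$ accordingly. Let $\mathcal E^J$ be the spectral subspace of $W^{(J)}$ for $[\sigma_+-2\kappa,\infty)$, and let $\mathcal U^J\subset\R^n$ be the corresponding left singular space. Put $r=\lceil n^{2\tau}\rceil$.

\begin{lemma}\label{lem:cavity}
On $\Omega$, the following hold for all $J$ with $|J|\le r$.
\begin{enumerate}[(i)]
\item $\dim\mathcal E^J\lesssim n^{3\tau/2}$, and every unit $\w'\in\mathcal E^J$ has $\|\w'\|_\infty=\tO(n^{-1/2})$.
\item Every unit $\varphi\in\ran P$ is within $\tO(n^{-1/3})$ of a unit $\w'\in\mathcal E^J$. For any pair at such a distance, let $\y$ be the second block of $\sqrt2\varphi$ and let $\f$ be the first block of $\sqrt2\w'$. Then
\begin{equation}\label{eq:cavity}
\sqrt p\,\y(\alpha)=\ip{\x_\alpha}{\f}+\tO(n^{-1/3})\qquad(\alpha\in J).
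\end{equation}
\item $\sigma_a^{(J)}=\sigma_a+\tO(n^{-1})$ for $a\le L+1$. If $\sigma_a-\sigma_{a+1}\ge\frac12n^{-2/3-\tau}$ for all $a\le L$, then $\min_\pm\|\w_a^{(J)}\pm\w_a\|=\tO(n^{-1/3})$ for all $a\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|z-\sigma_+|\le2\kappa$. By Lemma \ref{lem:res}, the $J\times J$ block of $G_4(z)$ is invertible, and its inverse is $-\sqrt\xi\,I+\tO(n^{-1/3})$ in the $\ell^\infty\to\ell^\infty$ norm. If $\s$ is supported on $J$ and $\|\s\|_\infty=\tO(n^{-1/2})$, the same lemma gives
\begin{equation}\label{eq:source}
\|G_4(z)\s\|=\tO(n^{-1/3}),\qquad\|G_4(z)\s\|_\infty=\tO(n^{-1/2}),\qquad\|P_4\s\|=\tO(n^{-1}).
\end{equation}

(i) By Cauchy interlacing, $\dim\mathcal E^J$ is at most the rank of $P_4$, and $\sigma_1^{(J)}\le\sigma_1$. Let $\w'\in\mathcal E^J$ be a unit eigenvector with eigenvalue $z$. It vanishes on $J$. The vector $\s=(W-z)\w'$ is supported on $J$, where it equals $W\w'$. We have $\w'=P_4\w'+G_4(z)\s$, and restricting this identity to $J$ gives $\s|_J=-(G_4(z)_{JJ})^{-1}(P_4\w')|_J$. By \eqref{eq:deloc} and \eqref{eq:source}, $\|\w'\|_\infty=\tO(n^{-1/2})$ and
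\begin{equation}\label{eq:linear}
(W\w')(\alpha)=\sqrt\xi\,(P_4\w')(\alpha)+\tO(n^{-5/6})\qquad(\alpha\in J).
\end{equation}
Both estimates extend by linearity to all unit $\w'\in\mathcal E^J$, because the dimension is $\tO(1)$.

(ii) For $a\le K$, let $\s_a$ be supported on $J$ with $\s_a|_J=-(G_4(\sigma_a)_{JJ})^{-1}\w_a|_J$. Put $\widetilde\w_a=\w_a+G_4(\sigma_a)\s_a$. This vector vanishes on $J$ and satisfies $(W-\sigma_a)\widetilde\w_a=\s_a-P_4\s_a$. Hence $(W^{(J)}-\sigma_a)\widetilde\w_a$ vanishes on $J$ and equals $-P_4\s_a$ elsewhere. By \eqref{eq:source},
\begin{equation}\label{eq:quasi}
\|\widetilde\w_a-\w_a\|=\tO(n^{-1/3}),\qquad\|(W^{(J)}-\sigma_a)\widetilde\w_a\|=\tO(n^{-1}).
\end{equation}
Since $\sigma_a\ge\sigma_+-\kappa$, the distance from $\widetilde\w_a$ to $\mathcal E^J$ is $\tO(n^{-1}/\kappa)=\tO(n^{-1/3})$. Linearity gives the first claim.

For a pair $\varphi,\w'$ as in the statement, $P_4\w'-\varphi=P_4(\w'-\varphi)$ has sup norm $\tO(n^{-5/6})$ by \eqref{eq:deloc}. So \eqref{eq:linear} becomes $n^{-1/2}\ip{\x_\alpha}{\f}=\sqrt\xi\,\y(\alpha)+\tO(n^{-5/6})$, which is \eqref{eq:cavity}.

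(iii) By \eqref{eq:quasi}, the vectors $\widetilde\w_1,\dots,\widetilde\w_a$ are orthonormal up to $\tO(n^{-1/3})$. On their span, the Rayleigh quotient of $W^{(J)}-\sigma_a$ is at least $-\tO(\kappa n^{-1/3}+n^{-1})=-\tO(n^{-1})$. The min-max principle and interlacing give the first claim. Under the gap assumption, $\sigma_a$ is then at distance at least $\frac14n^{-2/3-\tau}$ from all eigenvalues of $W^{(J)}$ other than $\sigma_a^{(J)}$. The second claim follows from \eqref{eq:quasi}.
\end{proof}

The same proof applies when rows are removed. The relevant entries of $\Gamma$ are then $1$, and the left side of \eqref{eq:cavity} becomes $\sqrt n$ times a coordinate of a unit vector of $\mathcal U$. Consequently, the next two lemmas also hold with rows and columns exchanged, and with $\mathcal U,\u_a,n$ in place of $\mathcal V,\v_a,p$.

\begin{lemma}\label{lem:count}
Let $\omega,t,q$ be as in Lemma \ref{lem:MD}, and let $N_i(\y)=\#\{\alpha:\omega(x_{i\alpha})\sqrt p\,\y(\alpha)>t\}$.
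\begin{enumerate}[(i)]
\item With overwhelming probability, $N_i(\y)\le20pq$ for all rows $i$ and all unit $\y\in\mathcal V$.
\item Fix a row $i$ and a unit $c\in\R^L$. With probability $1-o(1)$, $N_i(\sum_a\pm c_a\v_a)\ge pq/2$ for all choices of signs.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $i$. Call an $r$-set $J$ \emph{regular} if $\dim\mathcal U^J\le n^{7\tau/4}$ and all unit vectors of $\mathcal U^J$ have sup norm at most $n^{-1/3}$. For such $J$, choose an $n^{-2}$-net of the unit sphere of $\mathcal U^J$, depending only on $\X^{(J)}$, with at most $(3n^2)^{n^{7\tau/4}}$ points. Call $J$ \emph{bad} if it is regular and some $\f$ in its net satisfies
\[
\omega(x_{i\alpha})\ip{\x_\alpha}{\f}+n^{-1/4}|\omega(x_{i\alpha})|>t\qquad\text{for all }\alpha\in J.
\]
The columns in $J$ are independent of each other and of $\X^{(J)}$. By Lemma \ref{lem:MD}, for large $n$,
\[
\P(J\text{ is bad})\le(3n^2)^{n^{7\tau/4}}(2q)^r\le(3q)^r.
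\]
Let $m=\lceil20pq\rceil$, so $m\ge r$. Suppose $\Omega$ holds and $N_i(\y)\ge m$ for some unit $\y\in\mathcal V$. By Lemma \ref{lem:cavity}(i) and (ii), every $r$-subset of the columns counted by $N_i(\y)$ is bad. Markov's inequality for the number of bad sets bounds the probability of this by
\[
\binom pr(3q)^r\Big/\binom mr\le\Big(\frac{3\mathrm e\,pq}m\Big)^r\le2^{-r}.
\]
A union bound over $i$ proves (i).

(ii) Let $\mathbf g\in\R^{n+p}$ be an independent standard Gaussian vector. For $a\le L$ and $|J|\le2$, orient $\w_a$ and $\w_a^{(J)}$ to have positive inner product with $\mathbf g$. By a union bound over the $2^L$ sign patterns of $c$, it suffices to treat $\y=\sum c_a\v_a$ with this orientation. Put $\f^J=\sum c_a\u_a^{(J)}$. Let $\Omega'\subset\Omega$ be the event that also
\[
|\ip{\w_a\pm\w_a^{(J)}}{\mathbf g}|\le n^\tau\|\w_a\pm\w_a^{(J)}\|\qquad(a\le L,\ |J|\le2).
\]
It has overwhelming probability. Let $\mathcal A_\alpha$ be the event that $\|\f^{\{\alpha\}}\|_\infty\le n^{-1/3}$ and that, for all $a\le L$,
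\[
\sigma_a^{(\alpha)}-\sigma_{a+1}^{(\alpha)}\ge n^{-2/3-\tau},\qquad\ip{\w_a^{(\alpha)}}{\mathbf g}\ge n^{-\tau}.
\]
This event does not depend on $\x_\alpha$. By Lemmas \ref{lem:RMT} and \ref{lem:cavity}, its probability is $1-o(1)$ uniformly in $\alpha$. Let $Z_\alpha$ be the indicator of
\[
\mathcal A_\alpha\cap\big\{\omega(x_{i\alpha})\ip{\x_\alpha}{\f^{\{\alpha\}}}-n^{-1/4}|\omega(x_{i\alpha})|>t\big\}.
\]
Lemma \ref{lem:MD} gives $\EE Z_\alpha=(1+o(1))q$.

On $\Omega'\cap\mathcal A_\alpha$, Lemma \ref{lem:cavity}(iii) shows that $\w_a^{(J)}$ is within $\tO(n^{-1/3})$ of $\pm\w_a$ for every $|J|\le2$. The inner products of these vectors with $\mathbf g$ are then all at least $n^{-\tau}/2$, so every sign is $+$. Thus \eqref{eq:cavity} holds with $\f=\f^J$ for every $|J|\le2$.

This has two consequences on $\Omega'$. First, $N_i(\y)\ge\sum_\alpha Z_\alpha$. Second, if $Z_\alpha Z_{\alpha'}=1$ with $\alpha\ne\alpha'$, and $J=\{\alpha,\alpha'\}$, then $\|\f^J\|_\infty\le n^{-1/3}$ and $\omega(x_{i\beta})\ip{\x_\beta}{\f^J}>t$ for both $\beta\in J$. Conditioning on $(\X^{(J)},\mathbf g)$ and using Lemma \ref{lem:MD}, we get $\EE Z_\alpha Z_{\alpha'}\le(1+o(1))q^2+O(n^{-10})$. Since $q\ge n^{-2/3}$, Chebyshev's inequality gives $\sum Z_\alpha=(1+\oP(1))pq$.
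\end{proof}

Let $T_i(\y,m)$ be the sum of the $m$ largest among the numbers $\omega(x_{i\alpha})\sqrt p\,\y(\alpha)$, $\alpha\le p$.

\begin{lemma}\label{lem:sums}
Fix a weight $\omega$, $\gamma\in(1/2,2/3]$ and $\eps\in(0,1)$. There is $c_1>0$ such that, with overwhelming probability, for all rows $i$, unit $\y\in\mathcal V$ and $A\subset[p]$,
\begin{align}
\sum_{\alpha\in A}\sqrt p\,|\y(\alpha)|&\le|A|\log n+n^{1/3+\tau},\label{eq:sum1}\\
\Big(\sum_{\alpha\in A}|\omega(x_{i\alpha})|\sqrt p\,|\y(\alpha)|\Big)^2&\le(1+\eps)b(\gamma)^2|A|^2+n^{\gamma-c_1}|A|.\label{eq:sum2}
\end{align}
Moreover, for each row $i$, uniformly over unit $\y\in\operatorname{span}(\v_1,\dots,\v_L)$ and $n^\gamma/\ell^2\le m\le n^\gamma$,
\begin{equation}\label{eq:sum3}
T_i(\y,m)=(1+\oP(1))\,b(\gamma)m.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:count}(i) to $\pm\y$, with the weight $1$ and $q=n^{-2/3}$. Only $O(n^{1/3})$ of the numbers $\sqrt p|\y(\alpha)|$ exceed $\log n$, and each is $O(n^{3\tau/4})$ by \eqref{eq:deloc}. This proves \eqref{eq:sum1}.

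By \eqref{eq:A2}, there is $c_1\in(0,1/100)$ with $\P(\omega(x)g>(1+\eps/4)b(\gamma))\le n^{\gamma-1-4c_1}$. Lemma \ref{lem:count}(i) with $q=n^{\gamma-1-4c_1}$ shows that only $O(n^{\gamma-4c_1})$ terms in \eqref{eq:sum2} exceed $(1+\eps/4)b(\gamma)$. By \eqref{eq:sum1}, these terms add up to at most $n^{\gamma-3c_1}$. This proves \eqref{eq:sum2} when $|A|\ge n^{\gamma-2c_1}$. If $n^{2/5}\le|A|<n^{\gamma-2c_1}$, the sum is at most $2\ell^2|A|$ by \eqref{eq:sum1}. If $|A|<n^{2/5}$, it is at most $n^\tau|A|$ by \eqref{eq:deloc}. In both cases its square is at most $n^{\gamma-c_1}|A|$.

The upper bound in \eqref{eq:sum3} follows from \eqref{eq:sum2}. For the lower bound take $t=(1-\eps)b(\gamma)$. By \eqref{eq:A2}, $pq/2\ge n^\gamma$ for large $n$. By Lemma \ref{lem:count}(ii), with probability $1-o(1)$ we have $T_i(\y_0,m)\ge tm$ for all $m\le n^\gamma$ and all $\y_0$ whose coefficients lie in a fixed finite $\eps$-net of the unit sphere of $\R^L$. Replacing $\y_0$ by $\y$ with $\|\y-\y_0\|\le\eps$ changes a sum of $m$ terms by at most $2\eps b(\gamma)m$, by \eqref{eq:sum2}. Since $\eps$ is arbitrary, \eqref{eq:sum3} follows.
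\end{proof}

\section{Proofs for the Sensitivity Regime}\label{sec:sens}

From now on we discard events of probability $o(1)$. If a rule constructed below violates its constraints on such an event, we set $S=\emptyset$ there. We use Lemma \ref{lem:eff} in the following form. Suppose $B_0$ has top eigenvector $c$ and top spectral gap $\Upsilon$, where $n^{-2/3}/\Upsilon$ is tight. If $\|B-B_0\|=\oP(\Upsilon)$, then $c^S=\pm c+\oP(1)$.

\subsection{Resampling within one row}

For a unit $e\in\R^L\subset\R^K$, let $S_i(e,m)$ be the set of $m$ positions in row $i$ at which $-x_{i\alpha}\sum_ae(a)\v_a(\alpha)$ is largest. The second coordinate vector of $\R^K$ is denoted by $e_2$.

\begin{lemma}\label{lem:row}
Let the unit vector $e\in\R^L$ and the number $\theta\asymp_\P n^{-2/3}$ be functions of $\X$. Let $m=\lfloor\sqrt{2np\theta}/b\rfloor$ and $S=S_1(e,m)$. Then Lemma \ref{lem:eff} applies with probability $1-o(1)$, and
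\[
\|B-\Sigma-\theta ee^\top\|=\oP(n^{-2/3}).
\]
\end{lemma}

\begin{proof}
Since $b\to\infty$ and $b\le\ell$, we have $n^{2/3}/\ell^2\le m\le n^{2/3}$ with probability $1-o(1)$. Consider the vector $((\Delta^\circ\v_a)(1))_{a\le K}$. By \eqref{eq:sum3}, its inner product with $e$ is $(1+\oP(1))bm/\sqrt{np}$. By \eqref{eq:sum2}, its norm is at most $(1+\oP(1))bm/\sqrt{np}$. Hence, in Euclidean norm,
\begin{equation}\label{eq:row}
\big((\Delta^\circ\v_a)(1)\big)_{a\le K}=\frac{bm}{\sqrt{np}}\,(e+\oP(1)).
\end{equation}
Each column contains at most one position of $S$, so the column term in \eqref{eq:M} is $\tO(mn^{-2})$. Thus $M_2^\circ=\theta ee^\top+\oP(n^{-2/3})$, and \eqref{eq:fresh} gives the same for $M_2$. By \eqref{eq:D} and \eqref{eq:crude}, $\|M_1\|=\tO(n^{-5/6})$ and the other hypotheses of Lemma \ref{lem:eff} hold.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:1} and \ref{thm:3}(i), and equality in Theorem \ref{thm:2}}

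For Theorem \ref{thm:1}, use Lemma \ref{lem:row} with $e=e_2$ and $\theta=(1+\eps)^2(\sigma_1-\sigma_2)$. The matrix $\Sigma+\theta e_2e_2^\top$ has top eigenvector $e_2$ and gap at least $2\eps(\sigma_1-\sigma_2)$. So $c^S=\pm e_2+\oP(1)$.

For Theorem \ref{thm:3}(i), note that $d,\Theta\asymp_\P n^{-2/3}$. Put
\[
t=\max(\varsigma,d)+\eps\Theta,\qquad\mu=\sigma_1-d+t,\qquad
e=\frac{(\mu-\Sigma)c}{\|(\mu-\Sigma)c\|},\qquad\theta=t+\frac{\varsigma^2}t.
\]
Then $\Theta\le\theta\le(1+\eps)\Theta$. Since $\ip{c}{(\mu-\Sigma)c}=t$ and $\|(\mu-\Sigma)c\|^2=t^2+\varsigma^2$, we have $(\Sigma+\theta ee^\top)c=\mu c$. By interlacing, all other eigenvalues are at most $\sigma_1$. So $c$ is the top eigenvector, with gap at least $t-d\ge\eps\Theta$, and Lemma \ref{lem:row} provides the rule.

For equality in Theorem \ref{thm:2}, take $c=(\cos\vartheta,\sin\vartheta)$, where $\vartheta\in(0,\pi/4)$ and $\sin2\vartheta=s^2$. Then
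\[
d=(\sigma_1-\sigma_2)\sin^2\vartheta,\qquad\varsigma=(\sigma_1-\sigma_2)\sin\vartheta\cos\vartheta,\qquad\Theta=s^2(\sigma_1-\sigma_2).
\]
Here $\varsigma-d\asymp_\P n^{-2/3}$, so the preceding construction works with $\eps=0$. It uses $\lfloor sk_*\rfloor$ entries, and the squared overlap tends to $\cos^2\vartheta=(1+\sqrt{1-s^4})/2$. \qed

\subsection{Proof of Theorem \ref{thm:4}(i)}

For $\beta\ge2/3$, Theorem \ref{thm:1} suffices, because $k_*=\oP(n^{2/3})$.

\paragraph{Case $1/2<\beta<2/3$.}
Take $\tau$ small compared with $\beta-1/2$, and use Lemma \ref{lem:sums} with $\gamma=\beta$. Let $m=\lfloor n^\beta\rfloor$ and $R=\lceil n^{4/3-2\beta}\rceil$. Choose the $R$ rows with the largest $T_i(\v_2,m)$, and let $S$ be the union of their sets $S_i(e_2,m)$. Each column is used at most $R\le2n^{1/3}$ times. Also $k\le2n^{4/3-\beta}$ and $D\le Rm^2+R^2m\lesssim n^{4/3}$.

By \eqref{eq:sum3}, the exchangeability of the rows and Markov's inequality, at least half of all rows have $T_i(\v_2,m)\ge(1-\oP(1))b(\beta)m$. Since \eqref{eq:sum2} holds for all rows at once, \eqref{eq:row} holds uniformly over the chosen rows, with $e=e_2$ and $b(\beta)$ in place of $b$. The column term in \eqref{eq:M} is $\tO(R^2mn^{-2})=\tO(n^{-5/6})$. By \eqref{eq:crude}, $\|M_1\|=\tO(n^{-1/6-\beta})=o(n^{-2/3})$ and $\|E\varphi\|_1\le n^{-1/6}$. Using \eqref{eq:fresh}, we find that Lemma \ref{lem:eff} applies and
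\[
B=\Sigma+\theta e_2e_2^\top+\oP(\theta),\qquad\theta=\frac{Rm^2b(\beta)^2}{2np}\asymp b(\beta)^2n^{-2/3}.
\]
Since $\theta\gg n^{-2/3}$, we get $c^S=\pm e_2+\oP(1)$.

\paragraph{Case $\beta\le1/2$.}
We use at most one position in each row and column, and rely on $M_1$. Take $\tau<\eps$ and put $\varrho=n^{-1/6+\delta/4}$. Given $\X$, select each position $(i,\alpha)$ independently with probability
\[
\pi_{i\alpha}=\varrho\,|\u_2(i)\v_2(\alpha)|\,\mathbf 1\{x_{i\alpha}\u_2(i)\v_2(\alpha)<0\}.
\]
The expected number of selected positions is at most $\varrho n$, so $k\le n^{5/6+\delta/2}$ with probability $1-o(1)$. If all of them are resampled, then
\[
\EE[\Delta_{i\alpha}\mid\X]=\frac{\varrho}{2\sqrt n}\Big(|x_{i\alpha}|\,\u_2(i)\v_2(\alpha)-x_{i\alpha}|\u_2(i)||\v_2(\alpha)|\Big).
\]
The matrices $(x_{i\alpha})$ and $(|x_{i\alpha}|-\EE|x|)$ have norm $O(\sqrt n)$ with overwhelming probability. For the second one, apply Lemma \ref{lem:RMT}(ii) after rescaling, unless it is zero. Together with \eqref{eq:deloc}, this gives, in operator norm,
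\[
\EE[\Delta\mid\X]=\theta\big(\u_2\v_2^\top+\tO(n^{-1/2})\big),\qquad\theta=\tfrac12\EE|x|\,n^{-2/3+\delta/4}.
\]
Given $\X$, the entries of $\Delta$ are independent. So each of the $K^2=\tO(1)$ entries of $M_1$ has conditional variance $\tO(\varrho n\cdot n^{-3})=\tO(n^{-13/6})$. Hence $M_1=\theta e_2e_2^\top+\oP(\theta)$.

Now delete every selected position that shares a row or column with another, and call the remaining set $S$. The expected number of deletions is at most
\[
\sum_i\Big(\sum_\alpha\pi_{i\alpha}\Big)^2+\sum_\alpha\Big(\sum_i\pi_{i\alpha}\Big)^2\le2\varrho^2n=\tO(n^{2/3}).
\]
By \eqref{eq:crude}, the deletions change $M_1$ by $\oP(n^{-2/3})$. Now $D=2k$, so $\|M_2\|=\tO(n^{-7/6})$. By \eqref{eq:sum1} and its version for $\mathcal U$,
\[
\|E\varphi\|_1\lesssim\ell n^{-1}(k\log n+n^{1/3+\tau})=o(n^{-1/6+\delta}).
\]
Lemma \ref{lem:eff} therefore applies, with $B=\Sigma+\theta e_2e_2^\top+\oP(\theta)$ and $\theta\gg n^{-2/3}$. Again $c^S=\pm e_2+\oP(1)$. \qed

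\section{Proofs for the Stability Regime}\label{sec:stab}

\subsection{A bound for all selection rules}

\begin{lemma}\label{lem:upper}
For every selection rule with $k=|S|\le n^{2/3}$, Lemma \ref{lem:eff} applies with probability $1-o(1)$. Moreover $\|M_1\|=\oP(n^{-2/3})$, $M_2\ge0$, and
\[
\|M_2\|\le(1+\oP(1))\frac{k^2b^2}{2np}+\oP(n^{-2/3}).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:sum2} with $\gamma=2/3$ in every row and every column. For unit $\y\in\mathcal V$ and $\f\in\mathcal U$, this gives
\[
np\,\|\Delta^\circ\y\|^2\le(1+\eps)b^2\sum_ik_i^2+n^{2/3-c_1}k,\qquad
n^2\|(\Delta^\circ)^\top\f\|^2\le(1+\eps)b^2\sum_\alpha k_\alpha^2+n^{2/3-c_1}k.
\]
Since $\xi^{-1/2}n^{-2}\le(np)^{-1}$, \eqref{eq:M} and \eqref{eq:D} yield
\[
\|M_2^\circ\|\le\frac{(1+\eps)b^2(k^2+k)+2n^{2/3-c_1}k}{2np}.
\]
As $\eps$ is arbitrary, \eqref{eq:fresh} gives the bound on $M_2$. The other claims follow from \eqref{eq:M}, \eqref{eq:D} and \eqref{eq:crude}.
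\end{proof}

The restriction $k\le n^{2/3}$ is harmless below, because $k_*$ and $k(\y)$ are $\oP(n^{2/3})$.

\subsection{Proof of Theorem \ref{thm:2}}

It remains to prove the lower bound. Measure all eigenvalues in units of $\sigma_1-\sigma_2$. By Lemma \ref{lem:upper}, $\theta:=\|M_2\|\le s^2+\oP(1)$, so we may assume $\theta<1$. The top gap of $\Sigma+M_2$ is at least $1-\theta$. Hence $c^S=\pm c+\oP(1)$, where $c$ is the top eigenvector of $\Sigma+M_2$.

Let $z\ge\sigma_1$ be the corresponding eigenvalue, and put $t_a=z-\sigma_a$. From $M_2c=(z-\Sigma)c$ and $M_2^2\le\theta M_2$ we get
\begin{equation}\label{eq:quad}
\sum_ac_a^2\,t_a(t_a-\theta)\le0.
\end{equation}
Write $t=t_1\ge0$ and $|c_1|=\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. For $a\ge2$ we have $t_a\ge t+1>\theta$, so $t_a(t_a-\theta)\ge(t+1)(t+1-\theta)$. Inserting this in \eqref{eq:quad} gives
\[
t^2-(\theta-2\sin^2\vartheta)\,t+(1-\theta)\sin^2\vartheta\le0.
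\]
If $\vartheta>0$, the constant term is positive. This forces $2\sin^2\vartheta<\theta<1$, so $\vartheta<\pi/4$. The discriminant equals $\theta^2-\sin^22\vartheta$, and it must be nonnegative. Therefore
\[
c_1^2=\frac{1+\cos2\vartheta}2\ge\frac{1+\sqrt{1-\theta^2}}2\ge\frac{1+\sqrt{1-s^4}}2-\oP(1).
\]
Since $\ip{\v_1}{\v^S}=\pm c_1+\oP(1)$, the theorem follows. \qed

\subsection{Proofs of Theorems \ref{thm:3}(ii) and \ref{thm:4}(ii)}

For Theorem \ref{thm:3}(ii), we work on the event $|S|\le(1-\eps)k(\y)$, applying Lemma \ref{lem:upper} to the rule that selects nothing outside this event. It gives $\|M_2\|\le\theta:=(1-\eps)\Theta$ except with probability $o(1)$. Put $t_a=\sigma^S-\sigma_a$. By Lemma \ref{lem:eff}, $M_2c^S=(\sigma^S-\Sigma)c^S+\oP(n^{-2/3})$. As in \eqref{eq:quad},
\[
\sum_a(c_a^S)^2\,t_a(t_a-\theta)\le\oP(n^{-4/3}).
\]
By assumption $c^S=\pm c+\oP(1)$. The terms with $a>L$ have total weight $\oP(1)$, and $t_a(t_a-\theta)\ge-\theta^2/4$. For $a\le L$ we have $t_a=O_\P(n^{-2/3})$. We may therefore replace $c^S$ by $c$. With $t=\sigma^S-\sigma_1+d$, the result is
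\[
t^2+\varsigma^2-\theta t\le\oP(n^{-4/3}).
\]
Since $M_2\ge0$, we have $t\ge d-\oP(n^{-2/3})$, and $d\asymp_\P n^{-2/3}$. Dividing by $t$ gives $\Theta\le(1-\eps)\Theta+\oP(n^{-2/3})$. As $\Theta\asymp_\P n^{-2/3}$, the event has probability $o(1)$.

For Theorem \ref{thm:4}(ii), the assumptions give $k\le n^{5/6-\eps}$ and $D\le2k\min(k,n^\beta)\le2n^{4/3-\eps}$. Take $\tau$ small compared with $\eps$. By \eqref{eq:crude}, Lemma \ref{lem:eff} applies and $\|B-\Sigma\|=o(n^{-2/3})$. Hence $|c_1^S|\toprob1$. \qed

\subsection{Proof of Corollary \ref{cor}}

There are no fresh values now, so we work with $\Delta$ in place of $\Delta^\circ$. The weights $\omega\equiv x_+-x_-$ and $\omega(t)=x_+-t$ both have $\|\omega(x)\|_\infty=x_+-x_-$. So both have $b(2/3)\sim(x_+-x_-)\sqrt{(2/3)\log n}$.

Every permitted change satisfies $\sqrt n|\Delta_{i\alpha}|\le x_+-x_-$, so the proof of Lemma \ref{lem:upper} applies with the first weight. Writing $x_+/\sqrt n$ at $(1,\alpha)$ gives $\sqrt n\Delta_{1\alpha}=x_+-x_{1\alpha}$, so the proof of Lemma \ref{lem:row} applies with the second weight. Theorems \ref{thm:1}--\ref{thm:3} use the perturbation only through these two lemmas and Lemma \ref{lem:eff}. \qed

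\end{document}
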